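# Following the weighted path of a monotone LCP of bounded treewidth in parallel time $n^{\delta}$ and work $n^{1+\delta}$ per digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-step weighted-path algorithm is given for monotone linear complementarity problems whose matrix has bounded treewidth. It starts from any strictly feasible point. For fixed treewidth and every fixed $\delta>0$, it gains one digit of accuracy in parallel time $O(n^{\delta})$ with $O(n^{1+\delta})$ real arithmetic operations. A non-centered start adds a cost which is polylogarithmic in the ratio of the initial weights. The known algorithms of nearly linear work for this kind of problem perform about $\sqrt n$ consecutive iterations per digit. The proof rests on a packing theorem for kernels of bounded rank on a tree, which allows the centers of all weight vectors to be followed at once. The constants depend on the treewidth and on $\delta$, and are not explicit.

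**Mathematics Subject Classification.** 90C33, 90C51, 90C25, 68W10.

**Keywords.** Linear complementarity problems, weighted path, treewidth, parallel complexity, decomposition.

## 1. Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for vectors $x,y$ with
$$y=Mx+q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1.1}$$
It is monotone if $M+M^T$ is positive semidefinite. This case contains linear and convex quadratic optimization.

Weighted-path methods [10] follow the solutions of $xy=w$ as the weight vector $w$ decreases. Achache [1] showed that, for $P_*(\kappa)$-matrices, $O((1+\kappa)\sigma_C(w)\sqrt n)$ full Newton steps halve the weights, where $\sigma_C(w)=\max(w)/\min(w)$. Unequal weights only worsen this bound, and equal weights give the classical one [12]. Ma, Végh and Vladu [16] have improved the dependence on $\kappa$, but not the factor $\sqrt n$.

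Weights can also help. Lee and Sidford [13] used them in linear optimization to replace $n$ by the rank of the constraints, and Song and Zhang [18] did so in semidefinite optimization. This gives nothing for a sparse matrix of full rank, such as the tridiagonal test matrix of [1].

For matrices of bounded treewidth, which include banded matrices, a Newton step takes $O(n)$ work and $O(\log n)$ parallel time. Dong, Lee and Ye [6] reduced the total work for linear programs of this type to nearly linear, and Gu, Song and Zhang [8] treated quadratic programs. Both methods keep about $\sqrt n$ consecutive iterations. Dynamic programming on a grid (see [2]) is highly parallel, but at accuracy $1/n$ its work is a power of $n$ whose exponent grows with the treewidth. Fast parallel algorithms with little work are known for maximum flows [9]. We know of none for general linear programs of bounded treewidth.

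The purpose of this paper is to replace the exponent $1/2$ by any positive number while keeping the work almost linear. Fix the treewidth and $\delta>0$. For a monotone LCP with a given strictly feasible pair $(x^0,y^0)$, Theorem 4.7 reaches $x^Ty\le\epsilon$ in parallel time
$$O\Big(n^{\delta}\Big(\log\frac{(x^0)^Ty^0}{\epsilon}+\log^{C}\big(2\sigma_C(x^0y^0)\big)\Big)\Big),$$
with $n$ times as much work. Here $C$ is a constant. Thus one digit costs as much as $O(n^\delta)$ Newton steps, both in time and in work. Theorem 4.6 gives a similar result, polylogarithmic in the accuracy, for sums of Lipschitz convex functions on a tree of bounded width and logarithmic depth.

Instead of a single weighted path, the method keeps track of the centers of *all* weight vectors. It splits the problem into $b$ blocks. We show that $b^{\delta}$ small regions per block contain these centers, except on blocks that carry little weight. A fixed point argument then removes the exceptional blocks. We use cutting-plane models [11] and entropic smoothing [4]. Inner and outer models of blocks were also used in [5], where the queries are sequential.

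Section 2 describes the algorithm and reduces a long step to a convex program on a tree. Section 3 proves the packing theorem, and Section 4 contains the complexity analysis. Section 5 closes with some remarks.

Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The norm whose unit ball is a symmetric convex body $E$ is written $\|\cdot\|_E$. The treewidth of $M$ is that of the graph joining $i\ne j$ when $M_{ij}\neq0$ or $M_{ji}\ne0$. Time and work refer to a parallel machine with real arithmetic, square roots and comparisons. A node $I$ of a binary tree is identified with its set of leaves, and its children are $I'$ and $I''$.

## 2. Long-step weighted-path algorithm for monotone LCP

**Assumption 2.1.** The LCP is monotone, the treewidth of $M$ is at most a constant $\tau$, and a pair $x^0>0$, $y^0=Mx^0+q>0$ is given.

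A binary tree decomposition with $O(n)$ bags, width $O(\tau)$ and depth $O(\log n)$ can be found with $O(n)$ work in time $O(\log^2n)$ [3]. Symmetric elimination along it gives $(M+M^T)/2=VV^T$, where column $i$ of $V$ is supported in the highest bag containing $i$. Both computations are done once.

### 2.1. The weighted path

For every $w>0$ there is a unique strictly feasible pair $(x(w),y(w))$ with $x(w)y(w)=w$ [12]. Let $(x,y)$ be strictly feasible with $w/4\le xy\le4w$. A *long step* computes a strictly feasible pair with $w/2\le x_+y_+\le2w$.

Write $\bar w=\max(w)$ and $\sigma=\sigma_C(w)$. As $\Delta x$ varies, the vectors
$$\zeta=(d_x,d_y,r)=\Big(\frac{\Delta x}{x},\ \frac{M\Delta x}{y},\ \frac{V^T\Delta x}{\sqrt{\bar w}}\Big)$$
form a subspace $\mathcal S$. Put
$$\Phi(\zeta)=\|r\|^2+\sum_i\big(\phi_i(d_{x,i})+\phi_i(d_{y,i})\big),\qquad \phi_i(t)=\frac{x_iy_it-w_i\log(1+t)}{\bar w}.$$

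**Lemma 2.2.** *The vector $\zeta^*$ belonging to $\Delta x=x(w)-x$ minimizes $\Phi$ on $\mathcal S$. It satisfies $\|r\|^2\le5n$, and the components of $e+d_x$ and $e+d_y$ lie in $[1/(80n\sigma),\,20n\sigma]$.*

*Proof.* Let $v=(x+\Delta x)(y+M\Delta x)$. Up to a constant, $\bar w\Phi=\sum_i(v_i-w_i\log v_i)$, which is least when $v=w$. At that point
$$\bar w\|r\|^2+\sum_ix_iy_i(2+d_{x,i}+d_{y,i})=x^Ty+e^Tw\le5n\bar w .$$
This gives the upper bounds. The lower bounds follow from $(e+d_x)(e+d_y)=w/(xy)\ge e/4$. □

### 2.2. The long step as a tree program

A *tree program of width $k$* consists of variables in $[-1,1]$ and a rooted binary tree with $N$ leaves. Leaf $j$ carries a convex function $f_j$ of at most $k$ variables. The *boundary* $\partial I$ of a node is the set of variables that occur both inside and outside $I$, and we require $|\partial I|\le k$. The aim is to minimize $\sum_jf_j$.

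The program has *precision $L$* if $N$, the values $|f_j|$ and the Lipschitz constants are at most $2^L$, and a point within $2^{-L}$ of the optimal value is wanted. We assume that $m$ digits of a value of $f_j$ can be computed in time polynomial in $m$, $L$ and the length of the argument.

**Lemma 2.3.** *With $O(n)$ work and in time $O(\log n)$, a long step reduces to a tree program with $O(n)$ leaves, depth $O(\log n)$, width $O(1)$ and precision $O(\log(2n\sigma))$.*

*Proof.* Assign each nonzero $M_{ij}$ to a bag containing $i$ and $j$. Accumulate $(M\Delta x)_i$ along the bags containing $i$, with one partial sum per bag. This describes $\mathcal S$ by a homogeneous linear system on a binary tree with $O(n)$ leaves and depth $O(\log n)$. Each leaf holds $O(1)$ equations and $O(1)$ coordinates of $\zeta$, and all boundaries have size $O(1)$.

The coefficients may be arbitrarily large, so we change coordinates. Let $\mathcal A_I$ be the space of subvectors $\zeta_I$ that extend to a solution of the equations in $I$. Let $\mathcal A_I^0$ consist of those that extend with all boundary variables equal to zero. Then
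$$\mathcal A^0_{I'}\times\mathcal A^0_{I''}\subseteq\mathcal A_I^0\subseteq\mathcal A_I\subseteq\mathcal A_{I'}\times\mathcal A_{I''}.$$
Let $s_I$ be orthonormal coordinates on the orthogonal complement of $\mathcal A_I^0$ in $\mathcal A_I$, a space of dimension at most $|\partial I|$. Put $\hat s_I=(s_{I'},s_{I''})$ at an inner node and $\hat s_I=\zeta_I$ at a leaf.

By the inclusions, the condition added at $I$ has the form $P_I\hat s_I=0$, and $s_I=R_I\hat s_I$. The rows of $P_I$ and $R_I$ together can be taken orthonormal. These matrices are computed from the leaves upwards, in $O(1)$ operations each, by carrying along the linear relation between $s_I$ and the boundary variables. Completing them to orthogonal matrices gives an orthogonal transformation of $\zeta$ under which $\mathcal S$ is a coordinate subspace. Hence
$$\operatorname{dist}(\zeta,\mathcal S)^2=\sum_I\|P_I\hat s_I\|^2,$$
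and two sweeps through the tree project onto $\mathcal S$.

Keep each univariate term of $\Phi$ on the range given by Lemma 2.2, widened by a factor two at both ends, and extend it by its tangents. The resulting function $\tilde\Phi$ is convex and $(2n\sigma)^{O(1)}$-Lipschitz. Its gradient at $\zeta^*$ is orthogonal to $\mathcal S$, and its terms have second derivatives at least $(2n\sigma)^{-O(1)}$ on those ranges. So any point of $\mathcal S$ whose value is within a sufficiently small $(2n\sigma)^{-O(1)}$ of $\tilde\Phi(\zeta^*)$ performs the long step.

Now regard the $s_I$ as free variables and set
$$\rho=\sum_I\big(\|P_I\hat s_I\|+\|s_I-R_I\hat s_I\|\big).$$
Then $\operatorname{dist}(\zeta,\mathcal S)=O(n\rho)$. For a suitable $\Omega=(2n\sigma)^{O(1)}$, the function $\tilde\Phi+\Omega\rho$ is therefore at least the value of $\tilde\Phi$ at the projection of $\zeta$. It equals $\tilde\Phi(\zeta^*)$ at a point whose coordinates are at most $\Omega$ in modulus. Minimizing it over the cube of radius $\Omega$ is, after scaling, the required tree program. □

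### 2.3. The generic algorithm

> **Input:** $\epsilon>0$ and a strictly feasible pair $(x^0,y^0)$.
>
> Set $x:=x^0$, $y:=y^0$, $w:=x^0y^0$.
>
> **While** $x^Ty>\epsilon$:
> 1. If $\sigma_C(w)>1$, set $w:=\max(w/2,\ \min(w)e)$ componentwise. Otherwise set $w:=w/2$.
> 2. Solve the tree program of Lemma 2.3 by Theorem 4.6.
> 3. Project the solution onto $\mathcal S$, and set $x:=x(e+d_x)$, $y:=y(e+d_y)$.

**Figure 1.** The long-step algorithm.

## 3. A packing theorem for kernels on a tree

The notation of this section is local to it. Consider the complete binary tree of depth $h$ and a finite set $\mathcal A$ with a probability measure $\nu$. Each $a\in\mathcal A$ has a positive probability vector $p(a)$ on the leaves, and $p_I(a)$ denotes the mass of the node $I$. Draw $a$ from $\nu$ and then a leaf $J$ from $p(a)$. Let $\nu_J$ be the law of $a$ given $J$.

**Theorem 3.1.** *For all $r\ge1$ and $0<\delta<1$ there is $h_0$ such that the following holds for $h\ge h_0$. Let every node carry a symmetric, entrywise nonnegative matrix $D_I$ on $\mathcal A\times\mathcal A$ of rank at most $r$. Suppose that, entrywise,*
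$$D_{I'}+D_{I''}\le D_I,\qquad D_{\rm root}\le1 .$$
*Then, with probability at least $1-\delta$ over $(a,J)$,*
$$\nu_J\Big\{a':\ \tfrac12\le\frac{p_J(a')}{p_J(a)}\le2,\ \ D_J(a,a')\le2^{\delta h}p_J(a)\Big\}\ge2^{-\delta h}.$$

If all the vectors $p(a)$ coincide, this is Markov's inequality. In general, $D_I/p_I$ grows slowly between elements that split their mass in the same way. We show that, after conditioning on a little information, such elements are representative of all elements.

### 3.1. Setting

Suppose that there is a sequence of counterexamples with $h\to\infty$. Limits along this sequence are taken with respect to a fixed free ultrafilter.

Add $\sqrt{p_I(a)p_I(a')}$ to $D_I(a,a')$ and increase $r$ by one. By the Cauchy–Schwarz inequality, $D_{I'}+D_{I''}\le D_I$ still holds. Now $D_I>0$, $D_I(a,a)\ge p_I(a)$ and $D_{\rm root}\le2$.

Put $C=\sqrt{8(1+2r)}$. Choose $\theta\le\delta^2/20$ with $1/\theta$ an integer, and then a power of two $K$ with
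$$2C+\log2<\theta\log K. \tag{3.1}$$
Group the levels so that the tree is $K$-ary of depth $T$. If necessary, first append fewer than $\log_2K$ levels on which $p$ and $D$ are halved. Let $J_0,\dots,J_T=J$ be the path from the root.

Let $\alpha^i$ be the fraction of $p_{J_{t-1}}(a)$ that belongs to the $i$th child, and put $\beta^i=\lceil K\alpha^i\rceil/K$. Then $\max(\alpha^i,1/K)\le\beta^i\le1$ and $\sum_i\beta^i\le2$. We call $(\beta^i)_i$ the *pattern* at time $t$. Write $\alpha_t,\beta_t$ for the entries belonging to $J_t$. By Jensen's inequality,
$$\mathbb E\log(\beta_t/\alpha_t)\le\log2. \tag{3.2}$$

The *letter* $X_t$ consists of the pattern and the index of the child $J_t$. It lies in a fixed finite alphabet. We write $X(s,t]=(X_{s+1},\dots,X_t)$, and $\langle u_t\rangle$ for the limit of $\frac1T\sum_tu_t$. A bounded number of undefined terms is omitted from such sums. Entropy and mutual information are denoted by $\mathrm H$ and $\mathrm I$.

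### 3.2. Removing the predictable information

For a multiple $v$ of $1/\theta$, put $Y_t^v=X(t-v,\,t-\theta v]$. The next lemma is a finite analogue of the Rokhlin–Sinai theorem on the Pinsker factor [17].

**Lemma 3.2.** *There are functions $Z$ of $(a,J)$ with $\lim \mathrm H(Z)/T=0$ and the following property. For all real functions $y_t$ of $(a,J_t,Z)$ with $\langle\mathbb Ey_t^2\rangle<\infty$,*
$$\Big\langle\mathbb E\,\big|\mathbb E[y_t\mid J_t,Z,Y^v_t]-\mathbb E[y_t\mid J_t,Z]\big|\Big\rangle\to0\qquad(v\to\infty). \tag{3.3}$$

*Proof.* Call $\lim\mathrm H(Z)/T$ the *cost* of $Z$, and set $g_s(Z)=\langle\mathrm H(X(t-s,t]\mid J_t,Z)\rangle$. Let $\gamma_s$ be the limit, as $\varepsilon\downarrow0$, of the infimum of $g_s$ over all $Z$ of cost at most $\varepsilon$.

By joining near-minimizers we get, for each $m$, a variable $Z_m$ of cost at most $1/m$ with $g_s(Z_m)\le\gamma_s+1/m$ for all $s\le m$. In each member of the sequence, take the largest $m\le T$ for which the finite versions of these bounds hold with $2/m$. This $m$ tends to infinity along the ultrafilter. We obtain $Z$ of cost zero with $g_s(Z)=\gamma_s$ for all $s$.

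We claim that, for every fixed $s$,
$$\big\langle\mathrm I(X(t-s,t];\,Y_t^v\mid J_t,Z)\big\rangle\to0\qquad(v\to\infty). \tag{3.4}$$
The function $F(v)=\langle\mathrm H(X(i,i+v]\mid J_i,Z)\rangle$ is subadditive, so $F(v)/v$ converges. Consider a window $W=X(i,i+\theta v]$ and its past $P=X(i-v,i]$. The chain rule gives
$$\langle\mathrm I(W;P\mid J_i,Z)\rangle=F(\theta v)+F(v)-F(v+\theta v)=o(v).$$

We use the functional representation of Li and El Gamal [14]. For a pair $(W,P)$ it provides:

- a variable $U$ independent of $W$;
- a positive integer $N=N(W,U)$ with $\mathbb E\log N\le\mathrm I(W;P)+2$;
- a variable $P'=P'(N,U)$ such that $(W,P')$ has the law of $(W,P)$.

Recall also that $\mathrm H(N)\le2\,\mathbb E\log N+1$.

Cut time into consecutive windows, with a random offset. Apply the representation to each window and each value of $(J_i,Z)$, with independent copies of $U$. Let $Z'$ be the list of the integers $N$, one per window. Its cost, averaged over the offset and the variables $U$, tends to zero as $v\to\infty$.

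If $i+s\le t\le i+\theta v$, then $X(t-s,t]$ and $J_t$ are functions of $(J_i,W)$, and $Y_t^v$ is a function of $P$. Hence
$$\mathrm H(X(t-s,t]\mid J_t,Z,Z',U)\le\mathrm H(X(t-s,t]\mid J_t,Z,P')\le\mathrm H(X(t-s,t]\mid J_t,Z,Y^v_t).$$
Suppose that the left side of (3.4) exceeds some $\eta>0$ for arbitrarily large $v$. The entropies above are bounded in terms of $s$ and $K$. By Markov's inequality we can therefore fix the offset and the variables $U$ so that $Z'$ has arbitrarily small cost and $g_s(Z,Z')\le\gamma_s-\eta/2$. This contradicts the definition of $\gamma_s$ and proves (3.4).

Finally, suppose that the left side of (3.3) exceeds $\eta>0$ for infinitely many $v$. Let $z_t^v$ be the sign of the difference in (3.3), minus the mean of that sign given $(J_t,Z)$. Then $|z_t^v|\le2$ and $\langle\mathbb Ey_tz_t^v\rangle\ge\eta$. By (3.4) with $s=v$ and Pinsker's inequality, $\langle\mathbb Ez^v_tz_t^{v'}\rangle\to0$ as $v'\to\infty$. So for any $m$ we can choose $m$ values of $v$ with $\langle\mathbb E(\sum_vz_t^v)^2\rangle\le5m$. The Cauchy–Schwarz inequality gives $m\eta^2\le5\langle\mathbb Ey_t^2\rangle$, which fails for large $m$. □

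### 3.3. Envelopes

A function $\varphi$ on a subset of $\mathcal A$ is an *envelope* of $D_I$ if
$$\varphi(a)+\varphi(a')\ge2\log D_I(a,a')$$
on that subset. It remains an envelope on smaller sets and at descendants of $I$.

For each value of $(J_t,Z)$ we define an envelope $\varphi_t$ of $D_{J_t}$ on the support of the conditional law of $a$. Let $\mu=\theta^2/\log K$ and $\varphi_0=\log2$. Let $\varphi_t=\varphi_{t-1}+d_t$ be the envelope that minimizes $\mathbb E[d_t+\mu d_t^2/2\mid J_t,Z]$. Envelopes form a closed convex set, so
$$\mathbb E[(1+\mu d_t)(\varphi-\varphi_t)\mid J_t,Z]\ge0\quad\text{for every envelope }\varphi. \tag{3.5}$$

Raising $\varphi_t$ at one point shows that $1+\mu d_t\ge0$. The choice $\varphi=\varphi_{t-1}$ gives $\mu\,\mathbb Ed_t^2\le-\mathbb Ed_t$. Since $\varphi_T(a)\ge\log p_J(a)$ and $\mathbb E\log p_J(a)\ge-T\log K$, summation yields
$$\langle\mathbb E(\mu d_t)^2\rangle\le\theta^2. \tag{3.6}$$

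**Lemma 3.3.** *For fixed $v$ there are functions $\rho_t\ge0$ of $(a,J_t,Z)$ such that*
$$\psi_t=\varphi_{t-v}+\sum_{t-v<s\le t-\theta v}\log\beta_s+v\rho_t$$
*is an envelope of $D_{J_t}$ on the support of $a$ given $(J_t,Z,Y_t^v)$. Moreover, $\langle\mathbb E\min(\rho_t,m)^2\rangle\le C^2$ for every constant $m$.*

*Proof.* Start with $\psi=\varphi_{t-v}$ and treat the times $s$ in order. Condition on $J_{s-1}$, on $Z$, and on the patterns at the times in $(t-v,s]$. By induction, $\psi$ is an envelope of $D_{J_{s-1}}$ on the support of this conditional law.

For each child $i$ put $G_i(a,a')=D_i(a,a')\exp(-(\psi(a)+\psi(a'))/2)$. Let $\bar G_i$ be its mean over two independent samples. Then $\sum_i\bar G_i\le1$.

Take an Auerbach basis $(u_l)$ of the column space of $G_i$ in $L^1$ of the conditional law. It has at most $r$ elements, and both its elements and its coordinate functionals have norm one. So in the expansion of $G_i$ in the products $u_l(a)u_{l'}(a')$, every coefficient is at most $\bar G_i$ in modulus. The function $g_i=\sqrt{\bar G_i}\sum_l|u_l|$ therefore satisfies
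$$G_i(a,a')\le g_i(a)g_i(a'),\qquad\mathbb Eg_i\le r\sqrt{\bar G_i}.$$
Hence we get an envelope at the child $i$ by adding $\log\beta^i+\varrho_s$ to $\psi$, where $\varrho_s=2\log(1+g_i/\sqrt{\beta^i})$. Put $\rho_t=\frac1v\sum_s\varrho_s$.

Suppose that, given $(a,J_{s-1},Z)$, the child were drawn with the probabilities $\alpha^i\le\beta^i$. We would then have
$$\mathbb E\exp(\varrho_s/2)\le1+r\sum_i\sqrt{\beta^i\bar G_i}\le1+2r,$$
and so $\mathbb E\varrho_s^2\le C^2$. The relative entropy of the true law with respect to this one is $\mathrm I(J_s;Z\mid a,J_{s-1})$. These numbers sum to at most $\mathrm H(Z)=o(T)$. By Pinsker's inequality, the bound $C^2$ thus holds in the averaged limit for the bounded variables $\min(\varrho_s,vm)$. Since $\min(\rho_t,m)\le\frac1v\sum_s\min(\varrho_s,vm)$, the lemma follows. □

**Lemma 3.4.** *We have $\langle\mathbb Ed_t\rangle\le\langle\mathbb E\log\beta_t\rangle+2\theta\log K+2C$.*

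*Proof.* Fix $m>0$ and let $[\cdot]_m$ denote truncation to $[-m,m]$. Put $\chi_t=[(\psi_t-\varphi_t)/v]_m$. We first show that
$$\liminf_{v\to\infty}\ \langle\mathbb E(1+\mu d_t)\chi_t\rangle\ge0. \tag{3.7}$$

Condition on $(J_t,Z)$. The matrix $G(a,a')=D_{J_t}(a,a')\exp(-(\varphi_t(a)+\varphi_t(a'))/2)$ has entries in $(0,1]$ and rank at most $r$. Put $\lambda=\exp(-m)/3$. The rows of $G$ can be split into at most $(1+4/\lambda)^r$ *types* so that rows of one type differ by at most $\lambda$ in every entry. The types do not depend on $v$.

For a type $\omega$ and a value $Y$ of $Y_t^v$, let $\chi(\omega,Y)$ be the least value of $\chi_t$ among the elements with that type and that value. If there is no such element, set $\chi(\omega,Y)=m$. Define
$$\pi(\omega)=\mathbb E[\chi(\omega,Y_t^v)\mid J_t,Z]+\frac{\log(1/\lambda)}v .$$

We claim that $\varphi_t+\pi$ is an envelope. Let $a,a'$ have types $\omega,\omega'$.

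- If $G(a,a')\le\exp(-m)$, the required inequality follows from $\pi\ge-m$.
- Otherwise $G\ge\lambda$ on all pairs of these two types. Lemma 3.3 then gives $\chi(\omega,Y)+\chi(\omega',Y)\ge\frac2v\log\lambda$ for every $Y$, because truncation is odd, monotone and 1-Lipschitz. Hence $\pi(\omega)+\pi(\omega')\ge0$.

By (3.5), $\mathbb E(1+\mu d_t)\pi\ge0$. On the other hand, let $y_t^\omega\ge0$ be the product of $1+\mu d_t$ and the indicator of the type $\omega$. Then
$$\mathbb E(1+\mu d_t)\chi_t\ge\sum_\omega\mathbb E\big[\mathbb E[y^\omega_t\mid J_t,Z,Y_t^v]\,\chi(\omega,Y_t^v)\big].$$
By (3.6) and Lemma 3.2, the averaged difference between the right side and $\mathbb E(1+\mu d_t)\pi$ tends to zero as $v\to\infty$. This proves (3.7).

Put
$$\bar d_t=\frac1v\sum_{t-v<s\le t}d_s,\qquad \bar b_t=\frac1v\sum_{t-v<s\le t-\theta v}\log\beta_s .$$
Then $\chi_t\le[\bar b_t-\bar d_t]_m+\min(\rho_t,2m)$. By (3.6), (3.7) and Lemma 3.3,
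$$\liminf_{v\to\infty}\ \langle\mathbb E(1+\mu d_t)[\bar b_t-\bar d_t]_m\rangle\ge-2C. \tag{3.8}$$

Viewed from a uniformly random time, the sequence $(d_t,\beta_t)$ converges in law to a stationary process, since (3.6) gives tightness. It also gives uniform integrability, so $\langle\mathbb Ed_t\rangle$ and the brackets in (3.8) are expectations for this process.

By the mean ergodic theorem, the averages $\bar d,\bar b$ of the limit process converge in $L^2$ to invariant variables $d_\infty,b_\infty$. Here $d_\infty$ is the conditional expectation of $d_0$ given the invariant events. Letting $v\to\infty$ and then $m\to\infty$ gives
$$\mathbb E(1+\mu d_\infty)(b_\infty-d_\infty)\ge-2C.$$
Now $|b_\infty|\le\log K$ and $\mathbb E|\mu d_\infty|\le\theta$. Also $\mathbb Eb_\infty=(1-\theta)\langle\mathbb E\log\beta_t\rangle\le\langle\mathbb E\log\beta_t\rangle+\theta\log K$. Dropping the term $-\mu\mathbb Ed_\infty^2$ completes the proof. □

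*Proof of Theorem 3.1.* The variable
$$\varphi_T(a)-\log p_J(a)=\log2+\sum_t(d_t-\log\alpha_t)$$
is nonnegative. By (3.1), (3.2) and Lemma 3.4, its mean is less than $3\theta T\log K$ along the ultrafilter. Call $(a,J)$ *good* if this variable is at most $\frac\delta2T\log K$. The probability of being good is at least $1-\delta/3$.

Label $(a,J)$ by $Z$, by $\lfloor\log_2p_J(a)\rfloor$, and by whether it is good. The second component is a nonpositive integer with mean $O(T)$ in modulus, so the label has entropy $o(T)$. With probability $1-o(1)$, the elements having the label of $a$ therefore have $\nu_J$-measure at least $2^{-\delta h}$.

If $(a,J)$ is good, each such element $a'$ has $p_J(a')$ within a factor two of $p_J(a)$, and
$$D_J(a,a')\le K^{\delta T/2}\sqrt{p_J(a)p_J(a')}\le2^{\delta h}p_J(a).$$
So some member of the sequence is not a counterexample. □

## 4. Complexity analysis of the algorithm

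We first consider a tree program of width $k$ on a complete binary tree with $b=2^h$ leaves. Its functions are 1-Lipschitz, take values in $[0,1]$, and are known only through queries. We write $\xi_j$ for the part of the variable vector $\xi$ that occurs in leaf $j$, and $Q_j$ for its cube. By adding dummy variables, we assume that each leaf has at least one variable.

A *query* at $z\in Q_j$ returns an affine minorant of $f_j$ with slope of norm at most one and error at most $\varepsilon/b^2$ at $z$. The answer is written with $O(\log(b/\varepsilon))$ bits. The queries of one *round* are made simultaneously.

**Proposition 4.1.** *Fix $k$ and $0<\delta<1$, let $b$ be sufficiently large, and let $0<\varepsilon<1/2$. A point within $\varepsilon$ of the optimal value can be found in $O(\log(b/\varepsilon))$ rounds, each with $O(b^\delta\log(b/\varepsilon))$ queries per leaf. The remaining computation takes $O((b\log(2/\varepsilon))^{c(k)})$ operations, where $c(k)$ does not depend on $\delta$.*

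In Sections 4.1–4.3, unspecified constants depend only on $k$.

### 4.1. Weighted centers of the model

Let $\ell_j$ be the maximum of zero and the answers received so far. Let $u_j$ be the largest convex function that is at most $1$ on $Q_j$ and at most $\ell_j+\varepsilon/b^2$ at the queried points. Both functions are polyhedral, and $0\le\ell_j\le f_j\le u_j\le1$.

An *$A$-frame* of a convex function $g$ on a cube $Q$ is a tuple $(\xi,E,c,\omega)$. Here $E$ is a symmetric convex body with $\xi+E\subseteq Q$, $c$ is an affine minorant of $g$, $\omega>0$, and
$$g-c\le A\omega\quad\text{on }\xi+E, \tag{4.1}$$
$$\|z-\xi\|_E\le A\Big(1+\frac{(g-c)(z)}{\omega}\Big)\quad\text{for }z\in Q. \tag{4.2}$$
Two frames are *$\Lambda$-equivalent* if $\xi'+E'\subseteq\xi+\Lambda E$ and $\xi+E\subseteq\xi'+\Lambda E'$. This implies $E'\subseteq\Lambda E$. Composing equivalences multiplies their factors, up to a constant.

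**Lemma 4.2.** *Let $(\xi,E,c,\omega)$ be an $A$-frame of $g$. Let $g'\ge g$ have an affine minorant $c'$ with $g'-c'\le\Lambda\omega$ on $\xi'+E'\subseteq Q$, where $E'$ is symmetric. If $(g'-c)(\xi')\le\Lambda\omega$, then $\xi'+E'\subseteq\xi+A(1+4\Lambda)E$.*

*Proof.* For $d\in E'$,
$$(g'-c)(\xi'+d)+(g'-c)(\xi'-d)\le2\Lambda\omega+2(c'-c)(\xi')\le4\Lambda\omega.$$
Both terms are nonnegative. Now use $g\le g'$ and (4.2). □

For a weight vector $\omega>0$ on the leaves, minimize
$$\sum_j\omega_j\log\int_{Q_j}\exp\Big(\frac{\pi_j^Tz-\ell_j(z)}{\omega_j}\Big)dz$$
over all $(\pi_j)$ with $\sum_j\pi_j^T\xi_j\equiv0$. This function is strictly convex and coercive, so the minimizer is unique and continuous in $\omega$.

At the minimizer, the means of the normalized integrands are the parts $\xi_j$ of a single vector $\xi$. Let $c_j$ be the largest affine minorant of $\ell_j$ with slope $\pi_j$. Then $\sum_jc_j$ is constant. Let $E_j$ be one tenth of the covariance ellipsoid.

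Consider an isotropic log-concave density in dimension at most $k$. On the ball of radius $1/10$ it is at least a constant times its maximum, and it decays exponentially at a rate depending only on $k$ (see [15], Sect. 5). These two facts say that $(\xi_j,E_j,c_j,\omega_j)$ is an $A$-frame of $\ell_j$, with $A=A(k)\ge1$. We call this family of frames the *$\omega$-center* of the model.

The *error* of leaf $j$ is the continuous function
$$v_j(\omega)=\frac1{2A}\max_{\xi_j+E_j/2}(u_j-c_j)\le\frac{\omega_j+1}2 .$$
The model is *$R$-accurate* if, for every $\omega>0$ with $e^T\omega\ge R$, the leaves with $v_j(\omega)\ge\omega_j$ carry at most half of the weight. Such leaves have $\omega_j\le1$, so every model is $2b$-accurate.

**Lemma 4.3.** *Let the model be $R$-accurate and $e^T\omega\ge R$. Then there is $\hat\omega\ge\omega$ with $e^T\hat\omega\le2e^T\omega$ and $v_j(\hat\omega)\le\hat\omega_j$ for all $j$. In particular, a minimizer of $\sum_ju_j$ is within $4AR$ of the optimal value.*

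*Proof.* The map $\hat\omega\mapsto\max(\omega,v(\hat\omega))$ sends the box $\prod_j[\omega_j,\max(\omega_j,1)]$ into itself. By Brouwer's theorem it has a fixed point. A leaf with $\hat\omega_j>\omega_j$ has $v_j(\hat\omega)=\hat\omega_j$. Hence $e^T\hat\omega\le e^T\omega+e^T\hat\omega/2$.

If $e^T\omega=R$, the $\hat\omega$-center satisfies $\sum_ju_j(\xi_j)\le\sum_jc_j+4AR$. The constant $\sum_jc_j$ is a lower bound for the optimal value. □

The fixed point is never computed.

### 4.2. Covering all the centers

**Lemma 4.4.** *Fix $0<\delta\le1/224$ and let $b$ be sufficiently large. Given a model and $\Gamma>0$, one can select $O(b^\delta\log b)$ frames at each leaf with the following property. Let $\hat\omega\ge(\Gamma/b)e$ and $e^T\hat\omega\le6\Gamma$. Then, outside a set of leaves of $\hat\omega$-weight at most $\Gamma/16$, every frame of the $\hat\omega$-center is $O(b^\delta)$-equivalent to a selected frame. The time needed is polynomial in $b$ and the bit length of the data, with an exponent depending only on $k$.*

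*Proof.* We discretize the centers and compute the cover by linear optimization.

*States.* Let $m=\min\sum_j\ell_j$. Define the polytopes
$$\mathcal X=\Big\{(\xi,t):\ t_j\ge\ell_j(\xi_j),\ \sum_jt_j\le m+6A\Gamma\Big\},$$
$$\mathcal C=\Big\{(c_j):\ c_j\le\ell_j\text{ affine},\ \sum_jc_j\text{ is a constant}\ge m-6A\Gamma\Big\}.$$
By (4.1), each $\hat\omega$-center gives a point of both.

Let $\mathcal X_I$ be the image of $\mathcal X$ that retains $\sum_{j\in I}t_j$ and the variables in $\partial I$. At a leaf, retain all of its variables. Let $\mathcal C_I$ be the set of the functions $\sum_{j\in I}c_j$. Since $\sum_jc_j$ is constant, they depend only on $\partial I$. Thus
$$B_I=\sum_{j\in I}\big(t_j-c_j(\xi_j)\big)$$
is a biaffine function on $\mathcal X_I\times\mathcal C_I$ with values in $[0,12A\Gamma]$.

These two polytopes have dimension at most $k+1$. After rounding them by ellipsoids [7], cut each into $b^{O(k)}$ polyhedral cells. We require that two points of one cell differ by an element of $b^{-2}$ times the difference body of the polytope. Fix a representative in each cell. Moving one argument within a cell changes $B_I$ by at most $12A\Gamma/b^2$.

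A *state* of $I$ consists of a cell of $\mathcal X_I$, a cell of $\mathcal C_I$, and a weight in $\{\Gamma/b,2\Gamma/b,\dots,7\Gamma\}$. States of $I,I',I''$ are *compatible* if:

- one point of $\mathcal X$ maps into all three $\mathcal X$-cells;
- one point of $\mathcal C$ maps into all three $\mathcal C$-cells;
- the weights of the children add up to that of $I$.

For a leaf state with representatives $\tilde\xi,\tilde c$ and weight $\tilde\omega$, put
$$\tilde E=\{d:\ \tilde\xi\pm d\in Q_j,\ (\ell_j-\tilde c)(\tilde\xi\pm d)\le8A\tilde\omega\}.$$
The state is *admissible* if $(\tilde\xi,\tilde E,\tilde c,\tilde\omega)$ is an $8A$-frame of $\ell_j$. All these conditions are tested by linear programs. A *scenario* is a compatible assignment of states to all nodes, with admissible leaves.

*Centers give scenarios.* Take the cells containing an $\hat\omega$-center and round its weights up, so that $\hat\omega_j\le\tilde\omega\le2\hat\omega_j$. Only admissibility needs proof. Let $(\hat\xi,\hat E,\hat c,\hat\omega_j)$ be the frame at leaf $j$.

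On $\mathcal X_j$ we have $\ell_j-\hat c=O(b\hat\omega_j)$. Hence (4.2) gives $\|\tilde\xi-\hat\xi\|_{\hat E}=O(1/b)$.

For $c\in\mathcal C_j$, the affine function $c-\hat c$ is at most $A\hat\omega_j$ on $\hat\xi+\hat E$ and at least $-12A\Gamma$ at $\hat\xi$. So it is $O(b\hat\omega_j)$ in modulus on $\hat\xi+\hat E$. Therefore
$$|(\tilde c-\hat c)(z)|\le O(\hat\omega_j/b)\,\big(1+\|z-\hat\xi\|_{\hat E}\big).$$
Substitution in (4.1) and (4.2) shows that $(\tilde\xi,\hat E/2,\tilde c,\tilde\omega)$ is an $8A$-frame when $b$ is large. Then $\tilde E\supseteq\hat E/2$, so the state is admissible. By Lemma 4.2, its frame is $O(1)$-equivalent to that of the center.

*The cover.* For states $s,s'$ of $I$, let $B_I(s,s')$ be the value at the $\mathcal X$-representative of $s$ and the $\mathcal C$-representative of $s'$. Let $N_I$ be the number of nodes in the subtree of $I$. On scenarios, define
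$$D_I=B_I(s,s')+B_I(s',s)+144A\Gamma N_I/b^2 .$$
These kernels are nonnegative and have rank at most $2k+5$. Compatibility gives $D_{I'}+D_{I''}\le D_I$, and $D_{\rm root}=O(\Gamma)$. The total weight of a scenario lies in $[\Gamma,7\Gamma]$. So Theorem 3.1 applies after normalization.

Call two admissible states of a leaf *close* if their weights are within a factor $14$ and $D_j$ is at most $C_0b^\delta$ times the smaller weight. Here $C_0$ is a sufficiently large constant. By Lemma 4.2, close states have $O(b^\delta)$-equivalent frames.

Consider nonnegative measures $\lambda_j$, of mass at most $b^\delta$, on the admissible states of each leaf. Let $\lambda_j[s]$ be the mass of the states close to $s$. Define the *deficit* of a scenario with leaf states $s_j$ and weights $\tilde\omega_j$ as
$$\sum_j\tilde\omega_j\max(0,\,1-\lambda_j[s_j]).$$
For any distribution $\nu$ on scenarios, take $\lambda_j$ to be $b^\delta$ times the law of $s_j$ under $\nu_j$. By Theorem 3.1, the mean deficit is at most $7\delta\Gamma$. The deficit is convex in $\lambda$. By the minimax theorem, a single $\lambda$ therefore has deficit at most $7\delta\Gamma$ in every scenario.

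Such a $\lambda$ is found by a linear program of size $b^{O(k)}$. Introduce a variable $U(I,s)$ for each state that extends to a scenario of the subtree of $I$. Require that $U(j,s)$ dominate the deficit term of the leaf, that $U(I,s)\ge U(I',s')+U(I'',s'')$ for compatible triples, and that $U({\rm root},s)\le7\delta\Gamma$.

In any family of states with $\lambda_j[s]\ge1/2$, a fraction at least $1/(2b^\delta)$ is close to one common state. Greedy selection thus covers all such states with $O(b^\delta\log b)$ states. In each scenario, the other leaves have weight at most $14\delta\Gamma\le\Gamma/16$. □

### 4.3. The effect of one round

A round at accuracy $R$ proceeds as follows. For each power of two $\Gamma\in[R/2,4b]$, select frames by Lemma 4.4. Put $\Lambda=C_1b^\delta$, with $C_1$ a sufficiently large constant. For each selected frame $(\xi',E',c',\omega')$, take a net of $\xi'+\Lambda E'$ with mesh $1/(8\Lambda)$ in $\|\cdot\|_{E'}$. Round its points to $O(\log(b/\varepsilon))$ bits, and query those that lie in the cube. Each net has $O(\Lambda^{2k})$ points.

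**Lemma 4.5.** *If the model is $R$-accurate and $R\ge\varepsilon/(4A)$, then it is $(R/2)$-accurate after this round.*

*Proof.* Let $\ell,u$ be the old model and $\ell^+,u^+$ the new one. Take $\omega>0$ with $R/2\le e^T\omega\le2b$, and let $(\xi_j,E_j,c_j,\omega_j)$ be the $\omega$-center of the new model. Choose the power of two $\Gamma$ with $\Gamma/2<e^T\omega\le\Gamma$.

Apply Lemma 4.3 to the old model and the weights $\omega+(2\Gamma/b)e$. This gives a center $(\hat\xi_j,\hat E_j,\hat c_j,\hat\omega_j)$ of the old model with $e^T\hat\omega\le6\Gamma$ and
$$u_j-\hat c_j\le2A\hat\omega_j\quad\text{on }\hat\xi_j+\hat E_j/2,\text{ for every }j.$$
Since $\sum_jc_j$ and $\sum_j\hat c_j$ are constant,
$$\sum_j\big[(\ell_j^+-\hat c_j)(\xi_j)+(u_j-c_j)(\hat\xi_j)\big]=\sum_j\big[(\ell_j^+-c_j)(\xi_j)+(u_j-\hat c_j)(\hat\xi_j)\big]\le13A\Gamma .$$
All terms on the left are nonnegative. By Markov's inequality, outside a set of $\omega$-weight at most $\Gamma/16$, both terms of leaf $j$ and also $\hat\omega_j$ are $O(\omega_j)$. Discard that set and the exceptional set of Lemma 4.4. Together they carry at most a quarter of $e^T\omega$.

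Consider a remaining leaf and omit its index. Apply Lemma 4.2 to the old frame, with $g'=\ell^+$ and the body $\xi+E$. Apply it also to the new frame, with $g'=u$ and the body $\hat\xi+\hat E/2$. It follows that the two frames are $O(1)$-equivalent. So the new frame is $\Lambda$-equivalent to a selected one, and every point of $\xi+E$ is within $\|\cdot\|_E$-distance $1/8$ of a net point.

The rounding is harmless. Indeed, the nonnegative numbers $(\ell_j^+-c_j)(0)$ sum to $O(b)$, and $c\le1$ on the cube, so $c$ has slope $O(b)$. By (4.2), $E$ then contains a ball whose radius is a constant times $\omega/b$. Moreover, $\omega$ is at least a constant times $\varepsilon/b$. So the rounding can be made to move points by at most $1/8$ in $\|\cdot\|_E$.

Thus every point of $\xi+\frac34E$ is within distance $1/4$ of a queried point in $\xi+E$. The convex hull of these queried points therefore contains $\xi+E/2$. At each of them,
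$$u^+-c\le A\omega+\varepsilon/b^2<2A\omega$$
when $b$ is large. By convexity, the error of this leaf is less than its weight. □

*Proof of Proposition 4.1.* Start with $R=2b$ and halve $R$ by Lemma 4.5 until $4AR\le\varepsilon$. Then minimize $\sum_ju_j$ and use Lemma 4.3. Each round makes $O(b^{(2k+1)\delta}\log b\,\log(b/\varepsilon))$ queries per leaf, so it suffices to work with a smaller $\delta$. The models are built only from rounded queries and answers. Their bit length is therefore polynomial in $b$ and $\log(2/\varepsilon)$. □

### 4.4. Complexity bound

**Theorem 4.6.** *Fix $k$, $\gamma$ and $\delta>0$. There is a constant $C$ such that a tree program with $N$ leaves, width $k$, depth at most $\gamma\log_2N$ and precision $L$ can be solved deterministically in parallel time $O(N^\delta L^C)$ with work $O(N^{1+\delta}L^C)$.*

*Proof.* Let $m$ be a fixed integer. Cut the tree at the depths divisible by $h=\lceil(\gamma/m)\log_2N\rceil$, and put $b=2^h$. For small $N$, increase $h$ to the constant required by Proposition 4.1.

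Each subtree at depth $h$ defines a function $f$ of its boundary variables, by minimization over its other variables. This function is convex and $2^{O(L)}$-Lipschitz. Add dummy leaves to complete the top tree, shift and scale the functions, and apply Proposition 4.1 with a parameter $\delta'$.

To answer a query at $z$ for a scaled function $f$, use
$$f(z)=\max_{\|\pi\|\le1}\big(\pi^Tz+g(\pi)\big),\qquad g(\pi)=\min_{z'}\big(f(z')-\pi^Tz'\big).$$
This is a concave maximization in at most $k$ variables. The ellipsoid method ([7], Sect. 4.3) solves it with $L^{O(1)}$ evaluations of $g$, each to $L^{O(1)}$ digits. A lower estimate of $g(\pi)$ then gives the required affine minorant.

Each evaluation of $g$ is a tree program on the same subtree, with linear terms added at some leaves. Its width is still at most $k$, and it is solved recursively. Once the top variables are fixed, one more call per subtree supplies the other variables.

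The recursion has at most $m$ levels, so the precision remains $L^{O(1)}$. A call makes $b^{\delta'}L^{O(1)}$ calls on each of its subtrees, in $L^{O(1)}$ consecutive batches. Hence the parallel time is $b^{c(k)}L^{O(1)}$, and the work is $Nb^{m\delta'+c(k)}L^{O(1)}$. Take $m\ge2\gamma c(k)/\delta$ and $\delta'\le\delta/(2\gamma)$. □

**Theorem 4.7.** *Fix $\tau$ and $\delta>0$. There is a constant $C$ with the following property. Under Assumption 2.1, and for $0<\epsilon<(x^0)^Ty^0$, the algorithm of Figure 1 returns a strictly feasible pair with $x^Ty\le\epsilon$ in parallel time*
$$O\Big(n^{\delta}\Big(\log\frac{(x^0)^Ty^0}{\epsilon}+\log^{C}\big(2\sigma_C(x^0y^0)\big)\Big)\Big).$$
*Its work is at most $n$ times this bound.*

*Proof.* Each update changes the weights by a factor in $[1/2,1]$. So $w/4\le xy\le4w$ holds before every long step, and $x^Ty\le2e^Tw$ holds after it.

Put $\sigma=\sigma_C(x^0y^0)$. The ratio $\sigma_C(w)$ never increases, and it equals one after $\lceil\log_2\sigma\rceil$ steps. These steps need precision $O(\log(2n\sigma))$. At that point $e^Tw\le(x^0)^Ty^0$. So $O(1+\log((x^0)^Ty^0/\epsilon))$ further steps suffice, each of precision $O(\log2n)$.

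Apply Lemma 2.3 and Theorem 4.6 with $\delta/2$, and absorb the powers of $\log n$ into $n^{\delta/2}$. □

## 5. Conclusions and remarks

For a monotone LCP of fixed treewidth, the factor $\sqrt n$ of weighted path-following can be replaced by $n^\delta$ in parallel time and in work simultaneously, from any strictly feasible point. The result applies to linear and convex quadratic programs whose optimality conditions form such an LCP.

The algorithm does not consist of full Newton steps, and no better iteration bound is claimed for the method of [1]. The constant $h_0$ comes from a compactness argument. The result is therefore theoretical, and no numerical tests are reported.

If $DM$ is monotone for a known positive diagonal matrix $D$, Theorem 4.7 can be applied to $(DM,Dq)$. This covers the non-monotone test problem of [1] for every $\kappa$. General $P_*(\kappa)$-matrices are not covered, because $\Phi$ must be convex. Their treatment remains open, as does the dependence on a growing treewidth.
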